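# CANCELLING COORDINATE BIAS: A SHARP VARIANCE THRESHOLD FOR ALIGNING ZEROTH-ORDER ADAM WITH THE GRADIENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adam turns an unbiased zeroth-order (ZO) gradient estimator into a mean update that deviates from the gradient direction. We ask whether the query law alone can remove this deviation. Put $\delta=1-\beta_2$ and fix a dimension $d\ge3$. Every bounded law chosen independently of $\delta$ leaves a worst-case angle of order at least $\delta$. Minimum-variance laws tuned to $\delta$ reach order $\delta^2$ and no further, and we identify the optimal constant. This barrier survives an excess mean-squared error of $o(\delta^2)$. With excess $\delta^p$ for any $p<2$ it disappears: finitely supported laws achieve angle $O(\delta^N)$ for every $N$. The construction uses rare long queries, whose nonnegative probabilities are obtained from a sign change in Gauss–Hermite quadrature. With these laws, stabilizer-free ZO-Adam almost surely ends within angle $O(\delta^N)$ of the Euclidean maximum-margin direction, on every separable data set and from every initialization.

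## 1 INTRODUCTION

A ZO query law is usually chosen to make the gradient estimator unbiased and its variance small (Spall, 1992; Ma & Huang, 2025). Anonymous (2027) showed that these criteria leave Adam's mean update undetermined, and counted the extra statistics needed to predict it. The same freedom could be used to control the update.

Rademacher queries show what is involved. They give all coordinates the same second-moment filter, so Adam's denominator is a scalar. That scalar is nevertheless correlated with the numerator. For a unit descent direction $a$ and no stabilizer, the mean update is
$$H_j=a_j\big(c(a)+\delta a_j^2\big)+O(\delta^2),\qquad c(a)=1+O(\delta),$$
so large coordinates are amplified. Laws with unequal coordinate magnitudes have the opposite effect. The two effects cancel to first order if each Rademacher coordinate is dropped with probability $2\delta$.

We therefore ask *how accurately can the query law align Adam with the gradient, and at what cost in variance?* Let $\Phi^*(\delta,\varepsilon)$ be the smallest worst-case angle among unbiased laws whose mean-squared error (MSE) exceeds the minimum by at most $\varepsilon$. Our main result is
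$$\Phi^*(\delta,\delta^p)=\begin{cases}(C+o(1))\,\delta^2,&p>2,\\ O(\delta^N)\ \text{ for every }N,&p<2,\end{cases}$$
with $C>0$ given by a finite-dimensional formula.

**Contributions. An order barrier at minimum variance.** We determine the optimal alignment among all laws with excess MSE $o(\delta^2)$. The lower bound assumes neither symmetry nor bounded support.

**Cancellation to all orders.** Above the threshold, changing the Rademacher law on an event of probability $O(\delta)$ removes the misalignment to any prescribed order.

**Global consequences.** The angle bounds the limiting direction of the actual stochastic recursion. The data need only be separable, and no local initialization is required.

## 2 RELATED WORK

**Query laws and Adam's response.** Our model comes from Anonymous (2027), as do the weighted-cumulant expansion and the idea of steering the response through higher query moments. That work compares moment-matched laws near a stable equilibrium of one data set. We optimize over laws, simultaneously for all gradient directions. The mean update is an instance of the Adam vector field of Dereich & Jentzen (2024). Ma & Huang (2025) showed that constant-length isotropic queries minimize variance, and our excess MSE is their fourth-moment parameter divided by $d$.

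**Removing coordinate dependence.** Dbouk et al. (2026) show that the second moments of Gaussian ZO-Adam become nearly equal in high dimension. Kyo (2026) uses their exact equality for sign queries. Proposition 1 shows that exact equality still leaves an angle of order $\delta$. VectorAdam obtains rotation equivariance by modifying the optimizer (Ling et al., 2022), whereas we keep Adam unchanged.

**Implicit bias.** On separable data, gradient descent selects the Euclidean maximum-margin direction (Soudry et al., 2018). Full-batch Adam does so when a fixed stabilizer eventually dominates its denominator (B. Wang et al., 2022), and maximizes the $\ell_\infty$ margin without one (Zhang et al., 2024). X. Wang et al. (2026) treat an annealed stabilizer for the memoryless method. Closest to our dynamical result, Baek et al. (2026) obtain Euclidean bias for stabilizer-free incremental Adam when each example has coordinates of equal magnitude. Our guarantee is approximate, concerns ZO-Adam, and covers all separable data. Its final step adapts the steepest-descent margin argument of Gunasekar et al. (2018).

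## 3 PROBLEM SETUP

**Model and recursion.** Fix $d\ge3$ and $\beta_1\in[0,1)$, and let $\beta_1^2<\beta_2=1-\delta<1$. The loss is $L(w)=\sum_ic_ie^{-z_i^\top w}$, with finitely many rows $z_i$ and weights $c_i>0$. Assume
$$\gamma=\max_{\|w\|=1}\min_iz_i^\top w>0,$$
with maximizer $w^\star$. Then $\gamma w^\star$ is the shortest vector in $\operatorname{conv}\{z_i\}$, a set that also contains $-\nabla L/L$.

Each step draws one independent direction $v_t\sim D$ and sets
$$g_t=v_t\frac{L(w_t+\mu_tv_t)-L(w_t-\mu_tv_t)}{2\mu_t},\qquad m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad b_t=\beta_2b_{t-1}+\delta g_t^{\odot2},$$
$$w_{t+1}=w_t-\eta_t\frac{\widehat m_t}{\sqrt{\widehat b_t}+\epsilon_t},\qquad \epsilon_t=\epsilon_0e^{-\kappa S_t},\qquad S_t=\sum_{l<t}\eta_l. \tag{1}$$
The filters start at zero, hats denote bias correction, $\kappa>0$, $\epsilon_0\ge0$, and $0/0=0$.

**Response and misalignment.** Put $X_j=v_jv^\top a$ and $\nu_j(a)=\mathbb EX_j^2$. For one shared i.i.d. history, define
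$$A_j=(1-\beta_1)\sum_{l\ge0}\beta_1^lX_{j,-l},\qquad V_j=\delta\sum_{l\ge0}\beta_2^lX_{j,-l}^2,\qquad H_j(a,\lambda)=\mathbb E\frac{A_j}{\sqrt{V_j}+\lambda}.$$
Since $H(ca,c\lambda)=H(a,\lambda)$ for $c>0$, we measure misalignment by
$$\Phi_\lambda(D)=\sup_{\|a\|=1}\angle\big(H(a,\lambda),a\big).$$
A zero response is assigned angle $\pi$.

**Admissible laws.** We require isotropy, $\mathbb Evv^\top=I$, which is unbiasedness at zero radius. The MSE $\mathbb E\|X-a\|^2$, averaged over unit $a$, equals $d-1+\mathcal E(D)$, where
$$\mathcal E(D)=d^{-1}\operatorname{Var}\|v\|^2.$$
Thus the minimum-variance laws are those supported on $\|v\|^2=d$. Set
$$\Phi_\lambda^*(\delta,\varepsilon)=\inf\{\Phi_\lambda(D):D\text{ isotropic},\ \mathcal E(D)\le\varepsilon\}.$$

A measure is *symmetric* if it is invariant under signed permutations. Let $R$ be the Rademacher law, and write $u_j=v_j^2$ and $x_j=a_j^2$. Asymptotic statements refer to $\delta\downarrow0$ with the other parameters fixed.

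## 4 HOW MUCH COORDINATE BIAS CAN A QUERY LAW CANCEL?

We first cancel the order-$\delta$ term. We then state the threshold theorem and transfer it to the iterates.

### 4.1 First-order cancellation

**Proposition 1.**

(a) *Fix $\lambda\ge0$ and a bounded isotropic law independent of $\delta$. Then $\liminf\Phi_\lambda/\delta>0$. Unless $|v_1|=\dots=|v_d|$ almost surely, even $\liminf\Phi_\lambda>0$.*

(b) *Let $D_\delta$ be symmetric, isotropic and uniformly bounded, with*
$$\mathbb E(u_1-1)^2=O(\delta),\qquad \mathbb E(u_1-u_2)^2=4\delta+O(\delta^2).$$
*Then $\sup_{\lambda\ge0}\Phi_\lambda(D_\delta)=O(\delta^2)$.*

Part (b) covers Rademacher queries with independent dropout at rate $2\delta$, rescaled by $(1-2\delta)^{-1/2}$.

### 4.2 The variance threshold

Let $Q_2(u)$ and $Q_4(u)$ be the averages, over distinct indices $i,j,k$, of
$$(u_i-u_j)^2\qquad\text{and}\qquad(u_i-u_j)^2(u_i+u_j)(u_i+u_j-6u_k),$$
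respectively. Define
$$\Gamma_d=12+\inf\Big\{\frac{Q_4(u)}{Q_2(u)}:u\ge0,\ \sum_ju_j=d,\ u\ne\mathbf 1\Big\},$$
$$\Delta_d=\min_{\tau\in[0,1]}\ \max_{x\ge0,\ \sum_jx_j=1}\Big[\sum_{i<j}x_ix_j(x_i-x_j)^2(x_i+x_j-\tau)^2\Big]^{1/2}.$$

**Theorem 2 (Variance threshold).** *Fix $\lambda\ge0$.*

(i) *We have $\Gamma_d\ge3/7$ and $\Delta_d>0$. If $0\le\varepsilon(\delta)=o(\delta^2)$, then*
$$\lim_{\delta\downarrow0}\frac{\Phi_\lambda^*(\delta,\varepsilon(\delta))}{\delta^2}=\frac{\lambda+3}{8(\lambda+1)^2}\,\Gamma_d\Delta_d. \tag{2}$$
*Finitely supported minimum-variance laws approach this constant.*

(ii) *For every $\alpha\in(0,1/2)$ and every $N$, there are finitely supported symmetric isotropic laws $D_\delta\ge(1-O(\delta))R$ such that*
$$\mathcal E(D_\delta)=O(\delta^{2-\alpha}),\qquad\Phi_\lambda(D_\delta)=O(\delta^N).$$
*Their speed satisfies $\|H(a,\lambda)\|\to(1+\lambda)^{-1}$ uniformly over unit $a$, as for $R$.*

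**Why minimum variance stops at order two.** First-order cancellation forces $\mathbb E(u_i-u_j)^2\sim4\delta$. It leaves a term in $H_j/a_j$ proportional to $12\delta^2x_j^2$. The way the magnitudes fluctuate adds a weighted average of $Q_4/Q_2$ to the coefficient $12$. On the sphere this ratio stays above $-12$ (Appendix B).

**An attaining construction.** For part (ii), we add queries of length of order $\delta^{-(1-\alpha)/4}$ with probability $O(\delta^{3-2\alpha})$. They act mainly through Adam's denominator. Their probabilities must be nonnegative, although the errors to be cancelled have arbitrary signs. Lemma 6 shows that this causes no restriction in degrees two and higher. Degree one is adjusted with a small share of coordinate queries (Appendix C).

### 4.3 Connection to initialized dynamics

**Theorem 3 (Global implicit bias).** *Let $D$ be bounded and isotropic, with every $\nu_j$ positive on $\operatorname{conv}\{z_i\}$. Let $\eta_t\downarrow0$, $S_t\to\infty$ and $\mu_t\to0$. Put $\Phi=\Phi_0(D)$ if $\epsilon_0=0$, and $\Phi=\sup_\lambda\Phi_\lambda(D)$ otherwise. If $\Phi<\pi/2$, then for every $w_0$,*
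$$\limsup_{t\to\infty}\angle(w_t,w^\star)\le\Phi\qquad\text{almost surely}.$$
*For a single row $z$ and $\epsilon_0=0$, we have $w_t/S_t\to H(z,0)$ almost surely, whatever the value of $\Phi$.*

Every law with a Rademacher component satisfies the positivity assumption. Without a stabilizer, Theorem 2(ii) therefore gives limiting angle $O(\delta^N)$, with a law and a constant independent of the data. Conversely, the proof of (2) uses only vectors with nonzero coordinates, where $\nu_j\ge a_j^2>0$. For bounded laws, the barrier is thus realized by actual runs on one-row data.

All-order cancellation also holds for the equilibrium responses of Anonymous (2027). An *own-root response* is a vector $U=H(a,\lambda)$ with $a\in\operatorname{conv}\{z_i\}$, $\lambda>0$, $a^\top U=\kappa$, and $z_i^\top U\ge\kappa$ for all $i$.

**Corollary 4.** *Fix $\bar\kappa\in(0,1)$, $\alpha\in(0,1/2)$ and $N$. There are finitely supported isotropic laws with $\mathcal E=O(\delta^{2-\alpha})$ such that*
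$$\|U-\bar\kappa w^\star\|=O(\delta^N),$$
*uniformly over all own-root responses of all data sets with $\kappa/\gamma=\bar\kappa$.*

## 5 CLOSED-FORM CHECKS

In dimension three, give total mass $8\delta/3+O(\delta^2)$ to the twelve signed permutations of $\sqrt{3/2}\,(1,1,0)$, and the rest to $R$. This minimum-variance law has $12+Q_4/Q_2=3/4$, so $3/7\le\Gamma_3\le3/4$.

Using the coordinate queries $\pm\sqrt d\,e_j$ instead gives $12+Q_4/Q_2=12+d^2$. The separate calculation in Appendix C recovers this value as twice the coefficient $6+d^2/2$ in (14).

## 6 CONCLUSION

Minimum estimator variance limits ZO-Adam's alignment with the gradient to order $(1-\beta_2)^2$. Excess variance $(1-\beta_2)^p$ with any $p<2$ removes every finite-order obstruction.

The results concern fixed dimension and the full-batch loss. The all-order laws come from a fixed-point argument, and each is tuned to one value of $\lambda$ or of $\kappa/\gamma$. We do not settle the critical scale $\mathcal E\asymp\delta^2$, or whether exact alignment is possible at fixed memory.

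## A SHARED-HISTORY EXPANSIONS

### A.1 A remainder bound that allows long queries

Put $f_\lambda(t)=(\lambda+\sqrt t)^{-1}$ and $f_k=f_\lambda^{(k)}(1)$. By induction, $(-1)^kf_\lambda^{(k)}$ is a positive combination of terms $t^{-m/2}(\lambda+\sqrt t)^{-l}$ with $m\ge0$ and $l\ge1$. Hence every $f_k$ is nonzero, and $(1+\lambda)f_\lambda^{(k)}$ is bounded on $[c,\infty)$ uniformly in $\lambda$, for each $c>0$. Direct differentiation gives
$$\frac{f_2}{2f_0}=\frac{\lambda+3}{8(\lambda+1)^2}.$$
Cauchy–Schwarz gives, for every history,
$$|A_j|\le(1-\beta_1)(1-\beta_1^2/\beta_2)^{-1/2}\,\delta^{-1/2}\sqrt{V_j}. \tag{3}$$

**Lemma 5.** *Let $\zeta=\delta^\alpha$ with $0<\alpha\le1/2$, and let $\nu$ lie in a fixed compact subset of $(0,\infty)$. Suppose a scalar input satisfies $\mathbb EX^2=\nu+O(\zeta)$ and $\delta^{k-1}\mathbb EX^{2k}=O(\zeta^k)$ for each $k\ge2$. Then, for each $n$ and uniformly in $\lambda\ge0$,*
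$$\mathbb E[Af_\lambda(V)]=\sum_{k=0}^n\frac{f_\lambda^{(k)}(\nu)}{k!}\,\mathbb E[A(V-\nu)^k]+O\Big(\frac{\zeta^{n+1}}{1+\lambda}\Big).$$

*Proof.* For $k\ge2$, the $k$th cumulant of $V$ is $\delta^k(1-\beta_2^k)^{-1}\operatorname{cum}_k(X^2)=O(\zeta^k)$. Thus $\mathbb E(V-\nu)^p=O(\zeta^p)$ for every even $p$. On $\{V\ge\nu/2\}$, apply Taylor's theorem and Cauchy–Schwarz, using $\mathbb EA^2\le\mathbb EX^2$. The complementary event has probability $O(\zeta^p)$ for every $p$. On it, (3) bounds both integrands by $C\delta^{-1/2}/(1+\lambda)$. ∎

For a bounded law, define the formal series
$$\varphi_j(s)=\mathbb Ee^{\delta sX_j^2},\qquad\psi_j(s)=a_j^{-1}\mathbb E[X_je^{\delta sX_j^2}].$$
Independence across lags gives
$$\mathcal G_j(s):=a_j^{-1}\mathbb E[A_je^{s(V_j-1)}]=e^{-s}\chi_j(s)\prod_{l\ge0}\varphi_j(\beta_2^ls),\qquad\chi_j(s)=(1-\beta_1)\sum_{l\ge0}\beta_1^l\frac{\psi_j}{\varphi_j}(\beta_2^ls). \tag{4}$$
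At $\nu=1$, Lemma 5 reads
$$H_j=a_jh_j+O\big(\zeta^{n+1}/(1+\lambda)\big),\qquad h_j=\sum_{k\le n}f_k\,[s^k]\mathcal G_j. \tag{5}$$

Set $d_k=\delta^k/(1-\beta_2^k)$ and $t_k=(1-\beta_1)\delta^k/(1-\beta_1\beta_2^k)$. In cumulant form, which is Lemma 7 of Anonymous (2027), equation (4) says
$$\mathcal G_j=\Big(\sum_{k\ge0}B_{j,k}\frac{s^k}{k!}\Big)\exp\sum_{k\ge1}K_{j,k}\frac{s^k}{k!},$$
$$K_{j,k}=d_k\operatorname{cum}_k(X_j^2)-\mathbf 1_{k=1},\qquad B_{j,k}=t_ka_j^{-1}\operatorname{cum}(X_j,\underbrace{X_j^2,\dots,X_j^2}_k).$$

For uniformly bounded laws, take $\zeta=\sqrt\delta$. If $\nu_j$ is bounded below, Lemma 5 with $\nu=\nu_j$ and $n=3$ gives
$$H_j=f_\lambda(\nu_j)\mathbb EX_j+\delta\Big[f_\lambda'(\nu_j)\operatorname{Cov}(X_j,X_j^2)+\tfrac14f_\lambda''(\nu_j)\,\mathbb EX_j\operatorname{Var}X_j^2\Big]+O(\delta^2). \tag{6}$$
If $\nu_j=1+O(\delta)$ and $B_{j,0}=1+o(\delta^2)$, take $n=4$ in (5). The remainder is $o(\delta^2)$. With $J_j=K_{j,1}+B_{j,1}$, we obtain
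$$h_j=f_0+f_1J_j+\tfrac12f_2\big(K_{j,2}+B_{j,2}+J_j^2-B_{j,1}^2\big)+f_3\big(\tfrac16K_{j,3}+\tfrac12J_jK_{j,2}\big)+\tfrac18f_4K_{j,2}^2+o(\delta^2). \tag{7}$$

### A.2 Moments of symmetric laws

For a symmetric measure $\Lambda$, the quantities
$$\mathsf e^\Lambda_{j,k}(x)=\int X_j^{2k}\,d\Lambda,\qquad\mathsf o^\Lambda_{j,k}(x)=a_j^{-1}\int X_j^{2k+1}\,d\Lambda$$
are homogeneous polynomials of degree $k$ in $x$. For symmetric laws, $h_j$ is therefore a polynomial of degree at most $n$, and (5) also holds where $a_j=0$.

Write $M_{31}=\mathbb Eu_1^3u_2$, and similarly for other indices. On $\sum_jx_j=1$,
$$\begin{aligned}
\mathsf e_{j,1}&=M_2x_j+M_{11}(1-x_j),\qquad\mathsf o_{j,1}=M_3x_j+3M_{21}(1-x_j),\\
\mathsf e_{j,2}&=M_4x_j^2+6M_{31}x_j(1-x_j)+M_{22}(\|x\|^2-x_j^2)+3M_{211}\big((1-x_j)^2-\|x\|^2+x_j^2\big),\\
\mathsf o^R_{j,2}&=15-10\|x\|^2-20x_j+16x_j^2.
\end{aligned} \tag{8}$$
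Apart from terms independent of $j$, $\mathsf e_{j,2}$ is a quadratic in $x_j$. By exchangeability its leading coefficient is
$$M_4-M_{22}-6(M_{31}-M_{211})=\tfrac12\mathbb EQ_4(u). \tag{9}$$
Finally, for any law,
$$(\nu_i-\nu_j)(e_i)-(\nu_i-\nu_j)(e_j)=\mathbb E(u_i-u_j)^2. \tag{10}$$

### A.3 Proof of Proposition 1

Let $\Omega_c=\{\|a\|=1,\ \min_j|a_j|\ge c\}$ with $0<c<d^{-1/2}$. This set has nonempty interior in the sphere, and $\nu_j\ge c^2$ on it.

(a) If the angle tends to zero along a sequence, (6) forces $\nu_i=\nu_j$ on $\Omega_c$, hence everywhere. By (10), all $u_j$ coincide almost surely, so $X_j^2$ does not depend on $j$.

In that case, the order-$\delta$ part of $H$ perpendicular to $a$ is a nonzero multiple of the tangential gradient of $\mathbb E[u_1(v^\top a)^4]$. If this gradient vanished on $\Omega_c$, the quartic would equal $C\|a\|^4$. Its coefficients of $a_1^4$ and $a_1^2a_2^2$ would give $\mathbb Eu_1^3=C$ and $6\mathbb Eu_1^3=2C$. This is impossible because $\mathbb Eu_1^3>0$.

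(b) Taylor expansion at $u=\mathbf 1=\mathbb Eu$ shows that every $M$ in (8) is $1+O(\delta)$. Also $M_2-M_{11}=2\delta+O(\delta^2)$. Hence
$$J_j-J_i=\big[(1-t_1)(M_2-M_{11})+t_1(M_3-3M_{21})\big](x_j-x_i)=O(\delta^2),$$
and $K_{j,2}-K_{i,2}=O(\delta^2)$. Apply (7), whose coefficients and errors are uniform in $\lambda$ after multiplication by $1+\lambda$. ∎

## B PROOF OF THE ORDER BARRIER

### B.1 Positivity of the constant

Fix $i,j$ and put $\sigma=u_i+u_j$. When $\sum_ku_k=d$, the average of $u_k$ over $k\notin\{i,j\}$ is $(d-\sigma)/(d-2)$. Thus $Q_4/Q_2$ is a weighted average of numbers
$$\frac{(d+4)\sigma^2-6d\sigma}{d-2}\ge-\frac{9d^2}{(d+4)(d-2)}\ge-\frac{81}7.$$
This proves $\Gamma_d\ge3/7$. A vector $x$ with three distinct positive entries has three distinct pair sums, so $\Delta_d>0$.

### B.2 The lower bound

Fix $\Omega_c$. It suffices to consider a sequence $\delta\downarrow0$ of isotropic laws with $\mathcal E=o(\delta^2)$ whose maximal angle on $\Omega_c$ is $O(\delta^2)$. We may pass to subsequences. All estimates are uniform on $\Omega_c$.

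**Truncation.** Replace $v$ by zero when $\|v\|^2>2d$, and mark the new filters with tildes. Since $\mathbb E[\|v\|^4;\|v\|^2>2d]\le4d\mathcal E$,
$$\mathbb E|A_j-\tilde A_j|+\mathbb E(V_j-\tilde V_j)=o(\delta^2).$$
Moreover, $\tilde A_j$ is bounded, and $V_j\ge\tilde V_j\ge c^2/2$ outside an event of probability $O(\delta^3)$. Using (3) on that event, we find that truncation changes $H$ by $o(\delta^2)$.

We may therefore assume that the laws are uniformly bounded, with
$$\mathbb Evv^\top=I+o(\delta^2),\qquad\mathbb E(\|v\|^2-d)^2=o(\delta^2),\qquad H_j/a_j-H_i/a_i=O(\delta^2).$$

**Order zero.** By (6), $\nu_j-\nu_i=O(\delta)$ on $\Omega_c$. The same bound then holds for the coefficients of these quadratic forms. Equation (10) gives $\mathbb E(u_i-u_j)^2=O(\delta)$. Also
$$d^{-1}\sum_j\nu_j=\mathbb E\big[d^{-1}\|v\|^2(v^\top a)^2\big]=1+o(\delta).$$
Along a subsequence, the laws thus converge to an isotropic law $D_0$ on $\{\pm1\}^d$, and $(\nu_j-\|a\|^2)/\delta$ converges to a quadratic form $\phi_j$. In particular, (7) applies.

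**Order one.** Under $D_0$, $X_j^2$ does not depend on $j$, so neither do the limits of $K_{j,2}/\delta$ and $K_{j,3}/\delta^2$. By (7), the same is true of
$$\lim J_j/\delta=\phi_j+T_j/a_j-1,\qquad T_j=\mathbb E_0[v_j(v^\top a)^3].$$
Clearing denominators gives the polynomial identity $a_ia_j(\phi_j-\phi_i)+a_iT_j-a_jT_i=0$. Hence $a_j$ divides $T_j$, and $\mathbb E_0v_iv_jv_kv_l=0$ for distinct indices.

Together with isotropy, this shows that $D_0$ has the fourth moments of $R$. Thus $T_j=a_j(3-2x_j)$ and $\phi_j-\phi_i=2(x_j-x_i)$. By (10),
$$\mathbb E(u_i-u_j)^2=4\delta+o(\delta)\qquad(i\ne j). \tag{11}$$

**Order two.** In this appendix, $\equiv$ denotes equality up to $o(\delta^2)$ and a function of $a$ independent of $j$. The terms $J_j^2$, $K_{j,3}$, $J_jK_{j,2}$ and $K_{j,2}^2$ are all $\equiv0$. The remaining terms satisfy
$$K_{j,2}\equiv d_2\mathbb EX_j^4-2\delta^2x_j,\qquad B_{j,2}\equiv\delta^2\big(a_j^{-1}\mathbb E_0X_j^5+4x_j\big),\qquad B_{j,1}^2\equiv4\delta^2(x_j^2-2x_j).$$
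Consequently,
$$\frac{H_j}{a_j}\equiv f_1\Big[(1-t_1)\nu_j+t_1\frac{\mathbb EX_j^3}{a_j}\Big]+\frac{f_2}2\Big[d_2\mathbb EX_j^4+\delta^2\Big(\frac{\mathbb E_0X_j^5}{a_j}-4x_j^2+10x_j\Big)\Big]. \tag{12}$$

**Symmetrization.** Let $\bar H(a)$ be the average of $\mathsf g^{-1}H(\mathsf ga)$ over signed permutations $\mathsf g$. Averaging cannot increase the supremum over $\Omega_c$ of the component perpendicular to $a$.

The right side of (12) is affine in the laws. Averaging therefore replaces $D$ by its symmetrization and $D_0$ by $R$. By (8) and (9), for some number $c_\delta$,
$$\bar H_j/a_j\equiv\tfrac12f_2\big(\tfrac12d_2\,\mathbb EQ_4+12\delta^2\big)x_j^2+c_\delta x_j. \tag{13}$$
Homogeneity gives $Q_4(u)\ge(\Gamma_d-12)(\|v\|^2/d)^2Q_2(u)$, and $\mathbb E\big|(\|v\|^2/d)^2-1\big|=o(\delta)$. By (11) and $d_2\sim\delta/2$, the bracket in (13) is at least $(\Gamma_d-o(1))\delta^2$.

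A vector $(a_jr_j)_j$ has squared perpendicular component $\sum_{i<j}x_ix_j(r_i-r_j)^2$. For $r_j=x_j^2-\tau x_j$, this is the sum defining $\Delta_d$. Projecting $\tau$ onto $[0,1]$ can only decrease it. Since $\|H\|\to f_0$, the lower limit of $\Phi_\lambda/\delta^2$ is at least $f_2\Gamma_d/(2f_0)$ times the version of $\Delta_d$ restricted to $\min_jx_j\ge c^2$. Letting $c\downarrow0$ and using uniform continuity proves the lower bound in (2).

### B.3 Attainment

Fix an admissible $u$ in the definition of $\Gamma_d$, and let $b\in\mathbb R$. Spread mass $(4\delta+b\delta^2)/Q_2(u)$ uniformly over the signed permutations of $\sqrt u$, and give the rest to $R$. This law is symmetric, isotropic and supported on the sphere.

The calculation leading to (13) applies to the polynomials $h_j$ on the whole simplex. The coefficient of $x_j^2$ is
$$\tfrac12f_2\big(12+Q_4(u)/Q_2(u)+o(1)\big)\delta^2.$$
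By (8) and (12), the coefficient of $x_j$ is $(f_1b/2+c_0+o(1))\delta^2$, where $c_0$ does not depend on $b$. Choose $b$ to realize the optimal $\tau$ in $\Delta_d$, and then let $u$ approach the infimum. This completes the proof of Theorem 2(i). ∎

## C PROOF OF ALL-ORDER CANCELLATION

### C.1 Nonnegative masses realize every correction

Let $\mathcal N=\{\xi\in\mathbb R^d:\sum_j\xi_j=0\}$. Let $\mathcal W_k$ be the space of permutation-equivariant tuples $(p_1,\dots,p_d)$ of homogeneous degree-$k$ polynomials on $\mathcal N$ with $\sum_jp_j=0$. Then $\mathcal W_0=0$, and $\mathcal W_1$ is spanned by $(\xi_j)_j$.

Write $\langle p_j\rangle$ for a tuple with its mean over $j$ subtracted. Put
$$\mathsf T_k\Lambda=\langle\mathsf e_{j,k}^\Lambda|_{\mathcal N}\rangle\in\mathcal W_k.$$

**Lemma 6.** *For $n\ge2$, the map $(\mathsf T_2,\dots,\mathsf T_n)$ sends the finitely supported nonnegative symmetric measures on $\mathbb R^d\setminus\{0\}$ onto $\mathcal W_2\oplus\dots\oplus\mathcal W_n$.*

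*Proof.* The image is a convex cone. If it is proper, some nonzero functional $(\ell_2,\dots,\ell_n)$ is nonnegative on it. Let $k\ge2$ be the largest index with $\ell_k\ne0$.

Let $P(v)$ be the value of $\ell_k\mathsf T_k$ on the uniform law over the signed permutations of $v$. Dilating $v$ by $r$ multiplies $\mathsf T_l$ by $r^{4l}$. Sending $r\to\infty$ shows that $P\ge0$.

Let $\pi$ be an even probability law on $\mathbb R$ with standard Gaussian moments through degree $2k$. Under $\pi^{\otimes d}$, the sum $\sum_{i\ne j}a_iv_i$ has Gaussian moments through degree $2k$, with variance $\sum_{i\ne j}x_i$. Hence
$$\mathsf e_{j,k}(x)=\sum_{l=0}^k\binom{2k}{2l}(2l-1)!!\;x_j^{k-l}\Big(\sum_{i\ne j}x_i\Big)^l\int t^{4k-2l}\,d\pi.$$
On $\mathcal N$, this equals $I(\pi)\xi_j^k$, where $I(\pi)=\int t^{2k}\mathrm{He}_{2k}(t)\,d\pi$ and $\mathrm{He}_m$ is the monic Hermite polynomial. Therefore
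$$0\le\int P\,d\pi^{\otimes d}=I(\pi)\,\ell_k\langle\xi_j^k\rangle.$$

For the Gaussian law, $I=(2k)!>0$. Now take the Gauss–Hermite law on the zeros of $\mathrm{He}_{2k-1}$. It has positive weights and matches Gaussian moments through degree $4k-3\ge2k$ (Szegő, 1975). On its support, $\mathrm{He}_{2k}=-(2k-1)\mathrm{He}_{2k-2}$. Also
$$t^{2k}=\mathrm{He}_{2k}+k(2k-1)\mathrm{He}_{2k-2}+(\text{a polynomial of degree}\le2k-4).$$
Orthogonality then gives
$$I=-(k-1)(2k-1)^2(2k-2)!<0.$$
The two signs force $\ell_k\langle\xi_j^k\rangle=0$. So the nonnegative polynomial $P$ has zero Gaussian integral, and $P=0$.

Extend $\ell_k$ to all tuples of degree-$k$ forms on $\mathbb R^d$ by restricting to $\mathcal N$, centering, and averaging over permutations. Then
$$P(v)=\sum_j\sum_{|m|=k}c_{j,m}\,v_j^{2k}v^{2m},\qquad c_{j,m}=\frac{(2k)!}{\prod_i(2m_i)!}\,\ell_k(x^me_j).$$
Two distinct pairs $(j,m)$ give the same monomial only when they are $(j,ke_i)$ and $(i,ke_j)$. Their coefficients are equal by permutation invariance. Thus $P=0$ forces every $c_{j,m}=0$, contradicting $\ell_k\ne0$. ∎

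### C.2 The laws

Put $\zeta=\delta^\alpha$ and $\theta=\delta/\zeta$. Since $0<\alpha<1/2$,
$$\theta^2=o(\delta),\qquad\delta\theta=o(\theta^2).$$
Choose $n\ge2$ with $\alpha(n+1)\ge N$. Let $\tau$ range over a bounded set. Let $\Lambda$ range over nonnegative symmetric measures of bounded mass on a fixed finite set avoiding zero. All estimates below are uniform in $(\tau,\Lambda)$.

Define $D(\tau,\Lambda)$ as the sum of four measures:

- mass $\rho=(2+\tau\theta)\delta/d$, spread uniformly over $\{\pm\sqrt d\,e_j\}$;
- $\delta\theta^2$ times the image of $\Lambda$ under $v\mapsto\theta^{-1/4}v$;
- $pR$, where $p=1-\rho-\delta\theta^{3/2}\int v_1^2\,d\Lambda$;
- mass $\delta\theta^{3/2}\int(\|v\|^2/d-\theta^{1/2})\,d\Lambda$ at zero.

For small $\delta$, this is an isotropic probability law with $\mathcal E=O(\delta\theta)=O(\delta^{2-\alpha})$. For unit $a$, we have $\nu_j=1+O(\delta)$ and
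$$\delta^{k-1}\mathbb EX_j^{2k}=O(\delta^{k-1}+\theta^2\zeta^k)=O(\zeta^k)\qquad(k\ge2).$$
Thus (5) holds with remainder $O(\delta^N)$. It remains to make the polynomials $h_1,\dots,h_d$ coincide on $\sum_jx_j=1$.

### C.3 The rescaled equation

We evaluate these polynomials at
$$x=y/\zeta,\qquad y=\xi+(\zeta/d)\mathbf 1,\qquad\xi\in\mathcal N,\ \|\xi\|\le1.$$
This is an algebraic evaluation, so $x$ may have negative entries. Actual unit vectors $a$ correspond to points with $\|\xi\|\le\zeta$. Estimates for series are coefficientwise. In this appendix, $\equiv$ denotes equality up to $o(\theta^2)$ and terms independent of $j$.

By homogeneity, for $k\ge1$,
$$\begin{aligned}
k![s^k]\varphi_j&=p\,\theta^k\mathsf e^R_{j,k}(y)+\delta(2+\tau\theta)\theta^kd^{2k-2}y_j^k+\delta\theta^2\mathsf e^\Lambda_{j,k}(y),\\
k![s^k]\psi_j&=\theta^k\mathsf o^R_{j,k}(y)+O(\delta\theta).
\end{aligned}$$
Both constant terms equal one. The polynomial $\mathsf e^R_{j,k}$ does not depend on $j$, and $\mathsf e^R_{j,1}(y)=\zeta$. Hence $\varphi_j=1+O(\delta)$ and $\varphi_j-\varphi_i=O(\delta\theta)$, so
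$$\log\varphi_j-\log\varphi_i=\varphi_j-\varphi_i+O(\delta^2\theta).$$
Summation over lags multiplies the coefficient of $s^k$ by $(1-\beta_2^k)^{-1}=(k\delta)^{-1}+O(1)$. Therefore
$$\sum_l\log\varphi_j(\beta_2^ls)\equiv(2\theta+\tau\theta^2)\xi_js+\theta^2\Big[\frac{d^2}2\xi_j^2s^2+\sum_{k\ge1}\frac{\mathsf e^\Lambda_{j,k}(\xi)}{k\,k!}s^k\Big].$$

The series $\chi_j$ is obtained from $\psi_j/\varphi_j=1+O(\theta)$ by multiplying each nonconstant coefficient by $1+O(\delta)$. Using $\mathsf o^R_{j,1}(y)=3\zeta-2y_j$ and (8),
$$\log\chi_j\equiv\log\psi_j\equiv-2\theta\xi_js+6\theta^2\xi_j^2s^2.$$

The order-$\theta$ terms cancel in (4). The same coefficient formulas, with $\theta^2=o(\delta)$, show that $\mathcal G_j\to1$. Thus $\mathcal G_j-\mathcal G_i=(1+o(1))(\log\mathcal G_j-\log\mathcal G_i)$. In the finite-dimensional space $\mathcal W=\bigoplus_{k=1}^n\mathcal W_k$, we obtain
$$\theta^{-2}\langle h_j\rangle\longrightarrow f_1\tau\langle\xi_j\rangle+f_2\Big(6+\frac{d^2}2\Big)\langle\xi_j^2\rangle+\sum_{k=1}^n\frac{f_k}{k\,k!}\mathsf T_k\Lambda. \tag{14}$$

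### C.4 Solving the equation

By Lemma 6, choose measures realizing each vector of a basis of $\bigoplus_{k\ge2}\mathcal W_k$ and its negative. Combining them with the positive and negative parts of the coordinates gives a continuous right inverse of $(\mathsf T_2,\dots,\mathsf T_n)$, supported on one finite set.

Every $f_k$ is nonzero, and $\tau$ controls $\mathcal W_1$. Hence there is a continuous map $r\mapsto(\tau(r),\Lambda(r))$ on the closed unit ball of $\mathcal W$ for which the right side of (14) equals $r$.

Let $F_\delta(r)$ be the corresponding left side. It is continuous, and $F_\delta(r)\to r$ uniformly. For small $\delta$, the map $r\mapsto r-F_\delta(r)$ sends the ball into itself. Brouwer's theorem gives a point with $F_\delta(r)=0$.

For this law, all $h_j$ equal one polynomial $h$ on $\sum_jx_j=1$. By (5),
$$H(a,\lambda)=h(x)\,a+O(\delta^N),\qquad h\to f_0,$$
uniformly over unit $a$. This proves Theorem 2(ii). ∎

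### C.5 Proof of Corollary 4

Put $\lambda_0=1/\bar\kappa-1$, and display the stabilizer by writing $h_j(\xi,\lambda)$. Since $\mathcal G_j\to1$, each $h_j$ converges to $(1+\lambda)^{-1}$ with all derivatives, for bounded $\xi$ and $\lambda$ near $\lambda_0$.

The implicit function theorem gives a unique $\lambda_\delta(\xi)$ near $\lambda_0$ at which the mean of the $h_j$ equals $\bar\kappa$. It is permutation invariant, depends continuously on $r$, and tends to $\lambda_0$ in $C^{n+1}$. Consequently $\theta^{-2}\langle h_j(\xi,\lambda_\delta(\xi))\rangle$ converges in $C^{n+1}$ to the right side of (14) at $\lambda_0$.

Apply Appendix C.4 to its degree-$n$ Taylor polynomial at $\xi=0$. For the resulting law, Taylor's theorem gives
$$h_j(\xi,\lambda_\delta(\xi))=\bar\kappa+O(\delta^N)\qquad(\|\xi\|\le\zeta). \tag{15}$$

Write an own-root response as $U=H(\hat a,\hat\lambda)$ with $\hat a=a/\|a\|$, and put $\vartheta=\angle(U,\hat a)$. Since $\|a\|\ge\gamma$ and $\gamma w^\star\in\operatorname{conv}\{z_i\}$,
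$$\hat a^\top U\le\bar\kappa\le w^{\star\top}U\le\|U\|. \tag{16}$$
By (5), $(1+\hat\lambda)U=\hat a+o(1)$ uniformly. Thus $\vartheta\to0$, and (16) yields $\hat\lambda\to\lambda_0$ and $\hat a^\top U=\bar\kappa+O(\vartheta^2)$.

Because $\partial_\lambda h_j\to-(1+\lambda)^{-2}$, equations (5) and (15) give $|\hat\lambda-\lambda_\delta|=O(\vartheta^2+\delta^N)$. Hence
$$\|U-\bar\kappa\hat a\|=O(\vartheta^2+\delta^N).$$
This forces $\vartheta=O(\delta^N)$ and $\|U\|=\bar\kappa+O(\delta^N)$. Finally, (16) gives $\angle(U,w^\star)\le\vartheta$. ∎

## D PROOF OF THE GLOBAL BOUND

Here $\delta$ is fixed and limits refer to $t\to\infty$. Write $w_{t+1}=w_t+\eta_tY_t$, and put
$$L_t=L(w_t),\qquad a_t=-\nabla L(w_t)/L_t,\qquad\lambda_t=\epsilon_t/L_t.$$
Extend the queries to a two-sided i.i.d. sequence, and let $\omega_t=(v_t,v_{t-1},\dots)$.

**Frozen filters.** The argument for (3) bounds $Y_t$ deterministically. Since $\log L$ has bounded gradient and Hessian,
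$$a_{t+1}-a_t=O(\eta_t),\qquad\log L_t-\log L_{t+1}=\eta_ta_t^\top Y_t+O(\eta_t^2). \tag{17}$$
Bounded queries give $-g_t/L_t=v_tv_t^\top a_t+O(\mu_t^2)$. For each fixed lag $l$, we have $L_{t-l}/L_t\to1$. Monotonicity of the steps gives $L_{t-l}/L_t\le e^{CS_l}$, where $S_l=o(l)$. Dominated convergence over lags now yields, uniformly over paths,
$$-\widehat m_t/L_t-A(a_t;\omega_t)\to0,\qquad\widehat b_t/L_t^2-V(a_t;\omega_t)\to0. \tag{18}$$

In particular, $\widehat m_t/L_t$ is bounded. If $\epsilon_0>0$, then $\|Y_t\|\le C/\lambda_t$. The increments of $\log\lambda_t$ are then $O(\eta_t)$ and at most $\eta_t(-\kappa+C'/\lambda_t)$. So $\lambda_t\le\bar\lambda$ for a deterministic $\bar\lambda$, which we take to be zero when $\epsilon_0=0$. Put $\mathcal K=\operatorname{conv}\{z_i\}\times[0,\bar\lambda]$.

**Averaging.** Infinitely many independent copies of $v_jv$ almost surely span the linear span of their support. Hence the quadratic form $V_j(\cdot\,;\omega)$ almost surely has the same kernel as $\nu_j$. Its minimum $\underline V(\omega)$ over $j$ and $\operatorname{conv}\{z_i\}$ is therefore positive. Thus $F_\omega=A/(\sqrt V+\lambda)$ is continuous on $\mathcal K$, is bounded by (3), and has mean $H$.

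For every $c>0$, (18) gives
$$\|Y_t-F_{\omega_t}(a_t,\lambda_t)\|\le o(1)+C\mathbf 1\{\underline V(\omega_t)<c\}.$$
By Birkhoff's theorem and $c\downarrow0$, the left side has Cesàro limit zero almost surely.

Put $Z_T=\sup_{\mathcal K}\|T^{-1}\sum_{l<T}F_{\omega_l}-H\|$. Averages of a bounded stationary ergodic sequence in a separable Banach space converge to its mean (Krengel, 1985), so $\mathbb EZ_T\to0$.

Split time into blocks of length $T$. The state $(a_t,\lambda_t)$ varies by $o(1)$ within late blocks, and the shift by $T$ is ergodic. With $H_t=H(a_t,\lambda_t)$, the Cesàro means of $Y_t-H_t$ and of $a_t^\top(Y_t-H_t)$ therefore have limiting norm at most $C\,\mathbb EZ_T$. Let $T\to\infty$. Summation by parts against the decreasing steps gives, almost surely,
$$w_t=\sum_{l<t}\eta_lH_l+o(S_t),\qquad-\log L_t=\sum_{l<t}\eta_la_l^\top H_l+o(S_t), \tag{19}$$
where the second identity uses (17). For one row and $\epsilon_0=0$, $H_l=H(z,0)$ is constant, which proves the last assertion of Theorem 3.

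**Margin.** Suppose $\Phi<\pi/2$. Then $H$ is continuous and nonzero on $\mathcal K$, so $\ell_t=\sum_{l<t}\eta_l\|H_l\|\ge cS_t$ for some $c>0$. Also $a_l^\top H_l\ge\gamma\|H_l\|\cos\Phi$. By (19), $\|w_t\|\le(1+o(1))\ell_t$, while
$$\gamma\,w^{\star\top}w_t\ \ge\ \min_iz_i^\top w_t\ \ge\ -\log L_t-O(1)\ \ge\ (\gamma\cos\Phi-o(1))\,\ell_t.$$
Hence $\liminf\cos\angle(w_t,w^\star)\ge\cos\Phi$, which proves Theorem 3. ∎
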